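# Arbitrarily Late Loss of Identifiability for Macro Total Effects in Summary Causal Graphs with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph (SCG) records which time series influence which, without recording the lags. The existing criteria for identifying a macro total effect, that is, the effect of whole series on whole series, read this graph and ignore the *horizon*, the number of time points. We show that no such criterion is sound and complete at all horizons. Our setting has finite-valued series observed from their start, positive distributions, possible instantaneous effects, and no stationarity assumption. For every $T\ge2$, we construct an SCG on $8T+6$ series in which the effect of one series on another is identifiable at horizons $2,\dots,T$ and at no larger horizon. Up to $T$, the effect is the median of $2T+1$ explicit formulas. From $T+1$ on, if the variables may take enough values, two models with the same observed distribution can have effects at total variation distance arbitrarily close to one. The construction also gives an SCG on 14 series in which an effect is identifiable at every horizon $T\ge2$ under stationarity, and at none without it. Finally, if no series on a directed cycle is confounded with another series, all horizons $T\ge2$ give the same verdict.

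## Introduction

When the causal graph of an observational study is known, the do-calculus (Pearl 1995) and the hedge criterion (Shpitser and Pearl 2006) decide which total effects can be computed from data. For time series the full graph is rarely known, and one often works with its summary causal graph, which has one vertex per series. Ferreira and Assaad (2025a) proved that d-separation and the do-calculus apply to macro queries in SCGs with latent confounding. They also proposed the SC-hedge as a certificate of non-identifiability.

They leave two related questions open. Their completeness theorem treats one rule at a time, so it does not exclude an identification that rests on different derivations in different full-time graphs. They also ask whether SC-hedges can be developed into a complete graphical characterization.

None of their criteria mentions the length of the series. There is a good reason to expect that length is irrelevant, apart from very short series. An SCG does not prescribe lags, so an active path or a hedge can be packed into very few time points. Indeed, two time points suffice for the completeness of d-separation (Ferreira and Assaad 2025b).

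This paper shows that the expectation fails for identifiability. In an SCG on $n$ series, the shortest witness of non-identifiability can need about $n/8$ time points. Hence no improvement of the do-calculus or of SC-hedges that reads only the graph is exact at all horizons, even after excluding series shorter than a fixed constant.

The example offers $k$ formulas for one effect. Formula $j$ is correct unless, at some time point, a certain cycle is traversed instantaneously so as to end at its $j$-th vertex. By acyclicity, each time point spoils at most one formula, so a majority is correct when there are fewer than $k/2$ time points. The harder part is the converse. We construct two models that spoil complementary halves of the formulas and have exactly the same observed distribution.

We begin with the definitions. We then present the example and prove its exact threshold. Next we show that the horizon is irrelevant when cycles are unconfounded. We end with related works and the limitations of our results.

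## Summary Causal Graphs and Horizons

We write $\mathbb S$ for a finite set of series and $V_t$ for the variable of series $V$ at time $t$. A lowercase letter without a time index denotes a whole trajectory, and $v$ denotes a value of all variables.

**Definition 1 (Model).** A *discrete-time dynamic structural causal model* with horizon $T$, or *model* for short, has finite-valued variables $V_t$, for $V\in\mathbb S$ and $1\le t\le T$, and mutually independent exogenous variables. Each $V_t$ is a function of some exogenous variables and of its *parents*, which are variables at times at most $t$.

The *full-time acyclic directed mixed graph* (FT-ADMG) of the model has a directed edge from each parent to its child. It has a bidirected edge between any two variables that share an exogenous input. It is required to have no directed cycle. A directed edge within one time point is *instantaneous*.

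**Definition 2 (Summary causal graph).** The SCG of a model has vertex set $\mathbb S$. It contains $U\to V$, respectively $U\leftrightarrow V$, when the FT-ADMG contains some $U_s\to V_t$, respectively some $U_s\leftrightarrow V_t$. A model is *compatible* with $\mathcal G^s$ if its SCG equals $\mathcal G^s$. It *respects* $\mathcal G^s$ if its SCG is a subgraph of $\mathcal G^s$.

The next notion interpolates between stationary and unrestricted models.

**Definition 3 (Number of orders).** A model *uses at most $r$ orders* if there are $r$ total orders on $\mathbb S$ such that, at each time point, all instantaneous edges point forward in one of them.

Every model with horizon $T$ uses at most $T$ orders. A *stationary* model, whose edges repeat through time, uses one order.

**Definition 4 (Identifiability at a horizon).** Let $\mathbb X,\mathbb Y\subseteq\mathbb S$ be disjoint, with trajectories $x$ and $y$. The macro total effect $\Pr(y\mid do(x))$ is *identifiable in $\mathcal G^s$ at horizon $T$* if any two compatible models with horizon $T$ and the same strictly positive observed distribution agree on it, for all $x$ and $y$. It is *identifiable at horizon $T$ with $r$ orders* if this holds among the models that use at most $r$ orders.

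**Remarks**

- We consider identifiability only for $T\ge2$. Every SCG then has a compatible stationary model with a positive distribution, given in the Appendix.
- As usual, all dependence between exogenous inputs comes from sharing. This is the reading of bidirected edges under which the do-calculus is valid in the FT-ADMG.
- Self-loops do not count as directed cycles of an SCG.

We use the factors of Tian and Pearl (2002). For a set $\mathbb A$ of variables, let $Q[\mathbb A](v)$ be the probability that $\mathbb A$ takes its value in $v$ when all other variables are set to their values in $v$ by intervention. A set of series stands for all of their variables.

**Property 1 (Rules for factors).** Let $\mathbb A$ and $\mathbb A'$ be disjoint sets of variables.

- (a) $Q[\mathbb S](v)=\Pr(v)$ and $Q[\mathbb A](v)\ge\Pr(v)$. The factor $Q[\mathbb A]$ depends only on the values of $\mathbb A$ and of its parents.
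- (b) If no bidirected edge joins $\mathbb A$ and $\mathbb A'$, then $Q[\mathbb A\cup\mathbb A']=Q[\mathbb A]\,Q[\mathbb A']$.
- (c) If no directed edge goes from $\mathbb A'$ to $\mathbb A$, then summing $Q[\mathbb A\cup\mathbb A']$ over the values of $\mathbb A'$ gives $Q[\mathbb A]$.

In particular, if $\mathbb A$ contains its own ancestors, then $Q[\mathbb A]$ is its observed marginal. The second property lets us leave edges and time points unused in a counterexample.

**Property 2 (Padding).** Let $T\ge2$. Suppose that two models with a common horizon at most $T$ respect $\mathcal G^s$, use at most $r$ orders, and have the same positive distribution. Then they extend to two models with horizon $T$ that are compatible with $\mathcal G^s$, use at most $r$ orders, and have the same positive distribution. The extension preserves the total variation distance between their macro total effects.

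Both properties are proved in the Appendix.

## Identification of Macro Total Effects up to a Threshold

We now define the example.

**Definition 5 (The graph $\mathcal G^s_k$).** Let $k\ge3$. The SCG $\mathcal G^s_k$ has the $4k+2$ series
$$Z_1,\dots,Z_k,\qquad B_1,\dots,B_k,\qquad C_1,\dots,C_k,\qquad W_0,\dots,W_k,\qquad Y.$$
The treatment is $X=W_k$ and the outcome is $Y$. Indices of $C$ are read modulo $k$. The edges are the following, for $1\le j\le k$.

| Part | Directed edges | Bidirected edges |
|---|---|---|
| Cycle | $C_j\to C_{j+1}$ and $C_j\to B_j\to C_{j+1}$ | $C_j\leftrightarrow C_{j+1}$ |
| Chain | $W_{j-1}\to W_j$ and $X\to Y$ | $W_0\leftrightarrow Y$ |
| Links | $Z_j\to B_j$ and $C_j\to W_j$ | $Z_j\leftrightarrow C_j$, $\ Z_j\leftrightarrow W_j$, $\ Z_j\leftrightarrow W_0$ |

Any directed or bidirected self-loops may be added. Our results hold for every such choice.

Given a positive distribution, we define $k$ candidate formulas for $\Pr(y\mid do(x))$. Formula $j$ attempts to reproduce an intervention on $B_j$, and then one on $W_j$. Hold $b_j$ at an arbitrary fixed trajectory and set
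$$q_j(v)=\prod_{t=1}^T\Pr(b_{j,t}\mid b_{j,<t},\,c_{j,\le t},\,z_{j,\le t}),\qquad H_j=\sum_{z_j}\frac{\Pr(v)}{q_j(v)}.$$
Thus $H_j$ is a positive function of the series other than $B_j$ and $Z_j$. We denote its marginal sums and their ratios as we would for a distribution. Set
$$N_j(x,y)=\sum_{c_j,\,w_{j-1}}\frac{H_j(c_j,w_{j-1},w_j,x,y)}{H_j(w_j\mid c_j,w_{j-1})},\qquad F_j(y\mid x)=\frac{N_j(x,y)}{\sum_{y'}N_j(x,y')}.$$
Here $w_j$ is an arbitrary fixed trajectory if $j<k$, and $w_k=x$.

Call the index $j$ *reversed* in a model if, for some $t$, the variable $B_{j,t}$ is an ancestor of $C_{j,t}$ in the FT-ADMG. Few indices are reversed, and all other indices give the right answer.

**Property 3 (Few reversed indices).** A model that respects $\mathcal G^s_k$ and uses at most $r$ orders has at most $r$ reversed indices.

*Proof.* A directed path from $B_{j,t}$ to $C_{j,t}$ consists of instantaneous edges. In $\mathcal G^s_k$, every directed path from $B_j$ to $C_j$ visits all of $C_{j+1},C_{j+2},\dots,C_{j-1}$. So $C_j$ is the last of $C_1,\dots,C_k$ in the order used at time $t$. Each order therefore accounts for at most one reversed index. ∎

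**Property 4 (Validity of the formulas).** Consider a model that respects $\mathcal G^s_k$ and has a positive distribution. If $j$ is not reversed, then $F_j(y\mid x)=\Pr(y\mid do(x))$.

*Proof.* The letters (a), (b), (c) refer to Property 1.

We first show that $q_j=Q[B_j]$. Fix $t$, and let $\mathbb A$ consist of $B_{j,<t}$, $C_{j,\le t}$, $Z_{j,\le t}$ and all their ancestors. The variable $B_{j,t}$ is not an ancestor of $C_{j,t}$, by assumption. Nor is it an ancestor of $Z_{j,t}$ or of any earlier variable. Hence the part of the series $B_j$ inside $\mathbb A$ is exactly $B_{j,<t}$.

Both $\mathbb A$ and $\mathbb A\cup\{B_{j,t}\}$ contain their own ancestors. Since $B_j$ has no bidirected edge to another series, (b) gives
$$\Pr(b_{j,t}\mid v_{\mathbb A})=\frac{Q[\mathbb A\cup\{B_{j,t}\}]}{Q[\mathbb A]}=\frac{Q[B_{j,\le t}]}{Q[B_{j,<t}]}.$$
By (a), the right side depends only on $b_{j,\le t}$, $c_{j,\le t}$ and $z_{j,\le t}$. It therefore equals the $t$-th factor of $q_j$. The product over $t$ telescopes to $Q[B_j]$.

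By (b), $\Pr(v)/q_j=Q[\mathbb S\setminus\{B_j\}]$. The only other series to which $Z_j$ points is $B_j$, so (c) gives
$$H_j=Q[\mathbb S\setminus\{B_j,Z_j\}].$$

Let $\mathbb E=\mathbb S\setminus\{B_j,Z_j,W_j,\dots,W_k,Y\}$. Summing $H_j$ over $W_{j+1},\dots,W_k,Y$ gives $Q[\mathbb E\cup\{W_j\}]$. This equals $Q[\mathbb E]\,Q[W_j]$, because $Z_j$ is the only other series confounded with $W_j$. Summing over $W_j$ as well gives $Q[\mathbb E]$. So the conditional of $W_j$ given $\mathbb E$ under $H_j$ is $Q[W_j]$, which depends only on $w_j$, $c_j$ and $w_{j-1}$. It follows that
$$H_j(w_j\mid c_j,w_{j-1})=Q[W_j],\qquad \frac{H_j}{Q[W_j]}=Q[\mathbb S\setminus\{B_j,Z_j,W_j\}].$$

The quantity $N_j(x,y)$ is the sum of the last factor over all its series except $X$ and $Y$. Sum first over $W_0,\dots,W_{j-1}$. The only directed edge leaving this set enters $W_j$, so the result is $Q[\mathbb E'\cup\{Y\}]$, where
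$$\mathbb E'=\mathbb S\setminus\{B_j,Z_j,W_0,\dots,W_j,Y\}.$$
Since $W_0\notin\mathbb E'$, this equals $Q[\mathbb E']\,Q[Y]$. The first factor does not depend on $y$. The second depends only on $(x,y)$, and equals $\Pr(y\mid do(x))$ because $X$ is the only other series pointing to $Y$. Hence $N_j(x,y)$ is $\Pr(y\mid do(x))$ times a positive quantity free of $y$. Normalizing gives the claim. ∎

**Theorem 1 (Identification by a median).** Let $k\ge3$ and $2r<k$. In every model that is compatible with $\mathcal G^s_k$, has a positive distribution and uses at most $r$ orders,
$$\Pr(y\mid do(x))=\operatorname{median}\big(F_1(y\mid x),\dots,F_k(y\mid x)\big).$$
In particular, this holds without any assumption on the orders when the horizon satisfies $2T<k$.

*Proof.* By Properties 3 and 4, at least $k-r>k/2$ of the $k$ numbers equal $\Pr(y\mid do(x))$. ∎

### Non-identifiability from the Threshold On

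The failure of one formula does not imply non-identifiability. The next theorem shows that when the majority is lost, no other formula can replace the median.

**Theorem 2 (Non-identifiability).** Let $k\ge3$, $\;k/2\le r\le T$ and $\varepsilon>0$. There are two models with horizon $T$ that are compatible with $\mathcal G^s_k$, use at most $r$ orders, and have the same positive distribution, but whose effects $\Pr(\cdot\mid do(x))$ on $Y$ are at total variation distance greater than $1-\varepsilon$.

The two models are assembled from $k$ gadgets. A *sign* is a variable with values in $\{-1,1\}$, and it is *fair* if it has mean zero. We write $A\sim\operatorname{Sg}(\mu)$ when $A$ is a sign drawn with mean $\mu$, using an exogenous variable private to $A$.

Gadget $j$ is placed at time $t_j=\lceil j/2\rceil$. Until the end of the proof of Theorem 2 we use the following conventions.

- $Z_j$ and $B_j$ denote the variables of these series at time $t_j$.
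- $W_0,\dots,W_k$ and $Y$ denote the variables of these series at time $T$.
- $C_{i,t}$ is a tuple with one sign for each gadget placed at time $t$. The coordinate of $C_{i,t_j}$ that belongs to gadget $j$ is written $C_i^j$.
- All remaining variables are constants, with a single possible value.

Gadget $j$ has a fair exogenous sign $L_j$ shared by $Z_j$ and $W_0$, and a fair exogenous sign $R_j$ shared by $Z_j$ and $W_j$. It comes in two forms.

*Forward form.* Take fresh fair exogenous signs $K_1,\dots,K_{k-1}$, with $K_s$ shared by $C_{j+s}^j$ and $C_{j+s+1}^j$. Set
$$Z_j=L_jR_j,\qquad B_j\sim\operatorname{Sg}(Z_j/2),\qquad C_{j+1}^j=B_jK_1,$$
$$C_{j+s}^j=C_{j+s-1}^jK_{s-1}K_s\quad(2\le s\le k-1),\qquad C_j^j\sim\operatorname{Sg}\big(C_{j-1}^jK_{k-1}/2\big).$$
Then $C_{j+s}^j=B_jK_s$ for $1\le s\le k-1$, and $C_j^j$ has conditional mean $B_j/2$. The value of $B_j$ travels around the cycle, masked by the signs $K_s$.

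*Backward form.* Take a fair exogenous sign $S_j$ shared by $Z_j$ and $C_j^j$. Set
$$C_j^j=S_j,\qquad Z_j\sim\operatorname{Sg}\Big(\frac{S_j+L_jR_j}{4}\Big),\qquad B_j\sim\operatorname{Sg}\Big(\frac{2(Z_j+C_j^j)}{5}\Big),$$
and let $C_i^j\sim\operatorname{Sg}(0)$ for $i\ne j$.

In both forms, the gadget ends with
$$W_j\sim\operatorname{Sg}\Big(\frac{W_{j-1}+R_jC_j^j}{2}\Big).$$

The two forms have the same observed law. They differ in what the observations reveal about $L_j$.

**Property 5 (Law of a gadget).** Run gadget $j$ with the input $W_{j-1}$ set to $w'$. The coordinates $C_i^j$ with $i\ne j$ are independent fair signs, jointly independent of $(L_j,Z_j,B_j,C_j^j,W_j)$. The latter vector takes the value $(l,z,b,c,w)$ with probability
$$\frac{\pi(z,b,c)}{4}\Big(1+\frac{ww'}{2}\Big)\Big[1+l\,\gamma\,(zc-m)\Big(w-\frac{w'}{2}\Big)\Big],\tag{1}$$
where $\pi(z,b,c)=\frac18\big(1+\frac{zb}{2}\big)\big(1+\frac{bc}{2}\big)$ and
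$$(\gamma,m)=\Big(\frac23,\,0\Big)\text{ in the forward form},\qquad(\gamma,m)=\Big(\frac8{45},\,\frac14\Big)\text{ in the backward form}.$$

*Proof.* The first claim is immediate in the backward form. In the forward form, the coordinates are $B_jK_s$, and the signs $K_s$ are jointly independent of $(L_j,Z_j,B_j,C_j^j,W_j)$.

For (1) we use two identities between signs:
$$\Big(1+\frac{ww'}2\Big)\Big(w-\frac{w'}2\Big)=\frac34\,w,\qquad\Big(1+\frac{zc}4\Big)\Big(zc-\frac14\Big)=\frac{15}{16}\,zc.\tag{2}$$

In the forward form $R_j=lz$, so the probability is
$$\frac{\pi(z,b,c)}4\Big(1+\frac{ww'}2+\frac{lzcw}2\Big).$$
This equals (1) by (2), since $\frac23\cdot\frac34=\frac12$.

In the backward form, put $\beta=\frac12\big(1+\frac25b(z+c)\big)$. Averaging over $R_j$, the probability is
$$\frac{\beta}{16}\,\mathrm E\Big[\Big(1+\frac{zc}4+\frac{zlR_j}4\Big)\Big(1+\frac{ww'}2+\frac{cwR_j}2\Big)\Big]=\frac{\beta}{16}\Big[\Big(1+\frac{zc}4\Big)\Big(1+\frac{ww'}2\Big)+\frac{lzcw}8\Big].$$
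From $(z+c)zc=z+c$ we obtain $\frac14\big(1+\frac{zc}4\big)\beta=\pi(z,b,c)$. The expression then equals (1) by (2), since $\frac8{45}\cdot\frac{15}{16}\cdot\frac34=\frac18$. ∎

*Proof of Theorem 2.* In $\mathcal M_1$, the odd gadgets are forward and the even gadgets are backward. In $\mathcal M_2$ the roles are exchanged. Let $(\gamma_j^{(i)},m_j^{(i)})$ be the constants of gadget $j$ in $\mathcal M_i$. Then
$$m_j^{(1)}-m_j^{(2)}=\frac{(-1)^j}{4}.\tag{3}$$

It remains to define $W_0$ and $Y$. They share two independent exogenous variables: a fair sign $U$, and an index $J$ uniform on $\{0,\dots,k\}$. With the convention $L_0=1$, set in $\mathcal M_i$
$$W_0=UL_J,\qquad Y\sim\operatorname{Sg}\big(a^{(i)}+(k+1)\,U\,h_J^{(i)}\big),$$
where
$$a^{(1)}=0,\quad h_0^{(1)}=2^k\eta X,\qquad a^{(2)}=\eta,\quad h_0^{(2)}=0,\qquad h_j^{(i)}=\frac{4\eta(-2)^j}{\gamma_j^{(i)}}\quad(1\le j\le k).$$
We take $\eta=1/\big(50(k+1)2^k\big)$, so that the mean prescribed for $Y$ always lies in $(-\frac12,\frac12)$.

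*The graphs.* Every parent and every shared exogenous variable above corresponds to an edge of $\mathcal G^s_k$. In either model, a time point holds at most one forward gadget. If it holds the forward gadget $j$, its instantaneous edges point forward in the order
$$Z_1,\dots,Z_k,\quad B_j,\quad C_{j+1},C_{j+2},\dots,C_j,\quad(B_i)_{i\ne j},\quad W_0,\dots,W_k,\quad Y.$$
If it holds only a backward gadget, use this order with $j$ any other index. If it holds no gadget, any of these orders works. So both FT-ADMGs are acyclic, and both models use at most $\lceil k/2\rceil\le r$ orders.

*The variables other than $Y$.* Let $O$ be the vector of all observed variables except $Y$. Since $U$ is fair, $W_0$ is a fair sign independent of $J$ and the gadgets' exogenous variables taken together. Thus $W_0$, $J$ and the gadgets' exogenous variables are mutually independent.

The joint law of $(O,L_1,\dots,L_k)$ is therefore the product of the $k$ expressions (1), times uniform laws for $W_0$ and for the coordinates $C_i^j$ with $i\neq j$. Summing out the $L_j$ removes every occurrence of $\gamma$ and $m$. So $O$ has the same positive law in both models. The same product shows that in $\mathcal M_i$, for $1\le j\le k$,
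$$\mathrm E_i[L_j\mid O]=\gamma_j^{(i)}\big(Z_jC_j^j-m_j^{(i)}\big)\Big(W_j-\frac{W_{j-1}}2\Big).\tag{4}$$

*The outcome.* We have $U=W_0L_J$, and $J$ is independent of $(O,L_1,\dots,L_k)$. Using (4),
$$\mathrm E_i[Y\mid O]=a^{(i)}+W_0h_0^{(i)}+\Sigma_i,$$
where
$$\Sigma_i=4\eta W_0\sum_{j=1}^k(-1)^j\big(Z_jC_j^j-m_j^{(i)}\big)\big(2^jW_j-2^{j-1}W_{j-1}\big).$$
By (3), the difference of the two sums telescopes along the chain:
$$\Sigma_2-\Sigma_1=\eta W_0\sum_{j=1}^k\big(2^jW_j-2^{j-1}W_{j-1}\big)=2^k\eta\,W_0X-\eta.$$
Consequently
$$\mathrm E_2[Y\mid O]=\eta+\Sigma_2=2^k\eta\,W_0X+\Sigma_1=\mathrm E_1[Y\mid O].$$
The law of a sign is determined by its mean. Hence the two models have the same observed distribution, and it is positive.

*The effects.* Under $do(x)$, the quantity $h_J^{(i)}$ is a function of $J$ alone, while $U$ is fair and independent of $J$. So $Y$ has mean $0$ in $\mathcal M_1$ and mean $\eta$ in $\mathcal M_2$.

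Finally, replace each model by $N$ independent copies of itself, so that each variable becomes an $N$-tuple. The FT-ADMGs do not change, and the observed distributions remain equal and positive. Under $do(x)$, the outcome consists of $N$ independent signs, of mean $0$ in one model and $\eta$ in the other. By the law of large numbers, the total variation distance exceeds $1-\varepsilon$ for large $N$. Property 2 makes the two models compatible with $\mathcal G^s_k$. ∎

### Consequences for Graphical Criteria and for Stationarity

The two theorems together give the exact threshold.

**Theorem 3 (Exact threshold).** Let $k\ge3$, $T\ge2$ and $1\le r\le T$. In $\mathcal G^s_k$, the effect $\Pr(y\mid do(x))$ is identifiable at horizon $T$ with $r$ orders if and only if $2r<k$. In particular:

1. In $\mathcal G^s_{2T+1}$, which has $8T+6$ series, the effect is identifiable at horizons $2,\dots,T$ and at no larger horizon.
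2. In $\mathcal G^s_3$, which has 14 series, the effect is identifiable at no horizon $T\ge2$. Among stationary models, it is identifiable at every horizon $T\ge 2$.

*Proof.* Combine Theorems 1 and 2. Allowing as many orders as time points imposes no restriction, and stationary models use one order. ∎

By part 1, any criterion whose verdict depends only on the SCG and the query is wrong on $\mathcal G^s_{2T+1}$ at horizon $T$ or at horizon $T+1$. Suppose such a criterion is to be exact for all SCGs on $n$ series at all horizons from $T_0(n)$ on. Then $T_0(n)>(n-6)/8$ for $n=22,30,38,\dots$

The two tools of Ferreira and Assaad (2025a) behave as follows on this example. Their do-calculus is sound at every horizon, so by Theorem 2 it cannot derive the effect. It therefore misses an identifiable effect whenever $2T<k$.

The graph also contains an SC-hedge, that is, a hedge in the graph obtained by joining any two series of the same strongly connected component with a bidirected edge. Indeed, the series $B_j$ and $C_j$ form one such component, so all of $\mathbb S$ becomes connected by bidirected edges. The edges $Z_j\to B_j\to C_{j+1}$, $\;C_j\to W_j$, $\;W_{j-1}\to W_j$ and $X\to Y$ form a spanning tree rooted at $Y$. With the subtree $\{Y\}$, this is a hedge.

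Their Theorem 5 asserts that an SC-hedge implies non-identifiability. In the sense of Definition 4, this conclusion holds for $\mathcal G^s_k$ exactly when $2T\ge k$. No constant lower bound on the horizon makes the assertion true in general.

Ferreira and Assaad also set stationarity aside as bringing no benefit for macro queries. Part 2 shows that it can decide whether a macro total effect is identifiable, however long the series are. Only the constancy of the instantaneous order is needed, and the mechanisms may vary freely with time.

## Identification When Cycles Are Unconfounded

In $\mathcal G^s_k$, series on the cycle are confounded with other series. This feature is necessary for the horizon to matter.

**Theorem 4 (Two time points suffice).** Suppose that no series on a directed cycle of $\mathcal G^s$ has a bidirected edge to another series. Let $\mathbb X,\mathbb Y\subseteq\mathbb S$ be disjoint and let $T\ge2$. Then $\Pr(y\mid do(x))$ is identifiable at horizon $T$ if and only if it is identifiable at horizon $2$.

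*Proof.* By Property 2, non-identifiability at horizon 2 implies non-identifiability at horizon $T$.

Conversely, let $\mathcal M_1$ and $\mathcal M_2$ witness non-identifiability at horizon $T$, with factors $Q_1$ and $Q_2$. Let $\mathbb D$ consist of $\mathbb Y$ and its ancestors in $\mathcal G^s$ with $\mathbb X$ deleted. By Property 1(c), $Q_i[\mathbb D]$ is the law of $\mathbb D$ under $do(x)$. Hence $Q_1[\mathbb D](v)\ne Q_2[\mathbb D](v)$ for some $v$.

Let $\mathbb K$ be the set of series that have a bidirected edge to another series, and let $\mathbb U=\mathbb S\setminus\mathbb K$. Order the strongly connected components topologically. Each $V\in\mathbb K$ is a component on its own. If $\mathbb A$ is the set of series before $V$, the observed conditional of $V$ given $\mathbb A$ is
$$\frac{Q_i[\mathbb A\cup\{V\}]}{Q_i[\mathbb A]}=\frac{Q_i[(\mathbb A\cap\mathbb K)\cup\{V\}]}{Q_i[\mathbb A\cap\mathbb K]}.$$
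The product over $V\in\mathbb K$ telescopes, so $Q_1[\mathbb K]=Q_2[\mathbb K]$. The same argument applies to the models truncated at time $t$. Property 1(b) then gives
$$Q_1[\mathbb U_{\le t}]=Q_2[\mathbb U_{\le t}]\quad\text{for all }t.\tag{5}$$

We now build two models with horizon 1 that respect $\mathcal G^s$, have the same positive distribution, and disagree on $Q[\mathbb D]$. Since $Q_i[\mathbb D]=Q_i[\mathbb D\cap\mathbb K]\,Q_i[\mathbb D\cap\mathbb U]$, there are two cases.

Suppose first that the factors $Q_i[\mathbb D\cap\mathbb K]$ differ at $v$. Replace each series of $\mathbb U$ by a constant, its trajectory in $v$. Regard the whole trajectory of each series of $\mathbb K$ as a single variable at time 1. This variable is a function of its exogenous inputs and of the trajectories of the other series that point to it. The resulting model is acyclic because $\mathbb K$ contains no directed cycle. Its distribution is $Q_i[\mathbb K]$, which is positive and does not depend on $i$. Its factor for $\mathbb D$ is $Q_i[\mathbb D\cap\mathbb K]$, as required.

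Suppose instead that the factors $Q_i[\mathbb D\cap\mathbb U]$ differ at $v$. For $V\in\mathbb U$, let
$$p^{(i)}_{V,t}=Q_i[V_{\le t}]\,/\,Q_i[V_{<t}].$$
This is a positive conditional law for $V_t$, given the past and the instantaneous parents of $V_t$ in $\mathcal M_i$. By (5), the product $\prod_{V\in\mathbb U}p^{(i)}_{V,t}$ does not depend on $i$. For some $t$, however, the product $\prod_{V\in\mathbb D\cap\mathbb U}p^{(i)}_{V,t}(v)$ does depend on $i$. Fix the values before this time $t$ as in $v$, and keep only time $t$. Draw each $V\in\mathbb U$ from $p^{(i)}_{V,t}$, and each $V\in\mathbb K$ uniformly and independently. These two models are as required.

In either case, we add a second time point, identical in both models, that carries the disagreement to $\mathbb Y$. For each $V\in\mathbb D\setminus\mathbb Y$, choose a child $\nu(V)\in\mathbb D$ that is strictly closer to $\mathbb Y$ within $\mathbb D$. For $A\in\mathbb D$, the *input* of $A_2$ is the tuple of all $(V_1,V_2)$ with $\nu(V)=A$. With probability $\frac12$, let $A_2$ copy its input. Otherwise, draw $A_2$ uniformly among the possible inputs. Outside $\mathbb D$, the variables at time 2 are constants. The extended models are acyclic, respect $\mathcal G^s$, and have the same positive distribution.

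The transition matrix of each noisy copy has eigenvalues in $\{1,\frac12\}$, so it is invertible. Hence, if a collection of variables contains $A_2$ and none of its proper descendants, its joint law determines the law of the collection with $A_2$ replaced by its input. Under an intervention on $\mathbb X$, start from $(\mathbb Y_1,\mathbb Y_2)$ and make such replacements until only $\mathbb D_1$ remains. This shows that the effect on $\mathbb Y$ determines $Q[\mathbb D_1]$, by the same map in both models. The effects therefore differ, and Property 2 completes the proof. ∎

## Related Works

The closest results concern cluster sizes. Ferreira and Assaad (2025b) study general cyclic cluster graphs and give an example in which clusters of size one make an effect identifiable despite an SC-hedge. They also show that clusters of size two suffice for the completeness of d-separation, including in SCGs. Yvernes et al. (2025b) give a calculus for cyclic cluster graphs, and show that clusters can be reduced to size three when checking a single rule. Theorem 3 shows that no constant plays this role for identifiability in SCGs. For acyclic cluster graphs, the identification criterion of Anand et al. (2023) does not involve cluster sizes, in agreement with Theorem 4. Notions of identifiability over a collection of graphs are compared by Yvernes et al. (2025a).

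Jahn, Karnik, and Schulman (2025) bound the number of time points that must be inspected to decide identifiability in a fully known periodic graph. There, the known lags determine how far a hedge extends in time. Here the lags are unknown, and the ambiguity arises between two different FT-ADMGs. Assaad et al. (2024) study SCGs under stationarity, for micro total effects and without latent confounding.

Several ingredients of our example come from earlier work. Each formula $F_j$ is a computation with the factors of Tian and Pearl (2002), and its last step is the ratio that solves the napkin problem (Pearl and Mackenzie 2018). The masking of $B_j$ along the cycle adapts the parity construction of Shpitser and Pearl (2006). Identification from a majority of valid candidates is familiar from work on invalid instruments (Han 2008; Kang et al. 2016; Bowden et al. 2016). In that work the majority is an assumption, whereas here it follows from acyclicity and the length of the series.

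## Conclusion

In SCGs with confounded cycles, a macro total effect can be identifiable up to any prescribed horizon $T\ge2$ and not beyond it, with only $8T+6$ series. An exact criterion must therefore take the horizon as an input, restrict itself to series whose length grows with the graph, or restrict the graphs, for instance as in Theorem 4. It must also distinguish stationary from non-stationary models.

Our results have three limitations. First, the lower bound is linear in the number of series, and we prove no matching upper bound for general SCGs. Whether the threshold can exceed the number of series remains open. Second, we do not fix the number of values of the variables. Both the distance $1-\varepsilon$ in Theorem 2 and the reduction in Theorem 4 use this freedom. Third, the counterexample relies on instantaneous effects. If these are known to be absent, no index is reversed and every formula $F_j$ is valid at every horizon.

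## Appendix

*Proof of Property 1.* Let $E_{\mathbb A}(v)$ be the event that the function of each variable in $\mathbb A$ returns its value in $v$ when its parents are given their values in $v$. This event concerns only the exogenous inputs of $\mathbb A$. By acyclicity, $Q[\mathbb A](v)=\Pr(E_{\mathbb A}(v))$.

Part (a) follows because $E_{\mathbb S}(v)\subseteq E_{\mathbb A}(v)$, and because $E_{\mathbb A}(v)$ involves only the values of $\mathbb A$ and its parents.

For (b), the events $E_{\mathbb A}(v)$ and $E_{\mathbb A'}(v)$ concern disjoint sets of exogenous variables, so they are independent.

For (c), fix the exogenous variables and all values outside $\mathbb A'$. By acyclicity, $E_{\mathbb A'}(v)$ holds for exactly one value of $\mathbb A'$. The event $E_{\mathbb A}(v)$ does not involve that value. So, as the value of $\mathbb A'$ varies, the events $E_{\mathbb A\cup\mathbb A'}(v)$ partition $E_{\mathbb A}(v)$. ∎

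*Proof of Property 2.* Extend both models to horizon $T$ with constants.

Define an auxiliary model $\mathcal M_0$ whose variables are signs. For each edge $U\to V$ of $\mathcal G^s$ and each $t<T$, make $U_t$ a parent of $V_{t+1}$. For each edge $U\leftrightarrow V$ and each $t<T$, let $U_t$ and $V_{t+1}$ share a fair exogenous sign. Let each variable be the product of its parents, its shared signs, and a private sign of mean $\frac12$. Then $\mathcal M_0$ is stationary, is compatible with $\mathcal G^s$, and has no instantaneous edge. Its distribution is positive because of the private signs.

Pair each of the two models, variable by variable, with an independent copy of $\mathcal M_0$. The FT-ADMG of a paired model is the union of the two FT-ADMGs. It has no new instantaneous edge, so it is acyclic and uses at most $r$ orders. Its SCG is $\mathcal G^s$. The two observed distributions are multiplied by the same positive distribution. The two macro total effects are multiplied by the same effect of $\mathcal M_0$, which preserves their total variation distance. ∎
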